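# A short proof of the asymptotic Nash equilibrium in adversarially robust sequential hypothesis testing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cao, Zhang, and Zou (2022) studied a non-zero-sum game in which an adversary pays to choose the distributions under two hypotheses and a defender tests them sequentially. They showed that a sequential probability ratio test (SPRT) and a pair of distributions satisfying a fixed-point condition form an asymptotic Nash equilibrium. We prove this theorem in about a page, by optional stopping applied to the log-likelihood ratio walk and to the same walk with its steps capped. The proof needs no Wald–Wolfowitz theorem, no sharp error asymptotics, and no estimate of the overshoot. We keep the original fixed-point condition, the exponential roots that appear in it, the signs of the drifts, and the calibration of the thresholds. Finite second moments are relaxed to finite first moments, and the two error levels may vanish at arbitrary relative rates.

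**KEYWORDS** Nash equilibrium; optional stopping; SPRT; truncation

**SUBJECT CLASSIFICATIONS** 62L10; 60G40; 60G42

## 1. INTRODUCTION

A detector that monitors a sensor network may face an opponent who controls the law of the data. The opponent wants to slow the detector down, but better disguises cost more, so the conflict is not zero-sum. Yasodharan and Loiseau (2019) analyzed such a game for fixed sample sizes, and Zhang and Zou (2020) gave a sequential version. Cao, Zhang, and Zou (2022), hereafter CZZ, let the adversary act under both hypotheses. Their main result, Theorem 4.1, identifies an asymptotic Nash equilibrium in which the defender uses an SPRT.

The proof in CZZ rests on three substantial inputs. The defender's inequality comes from the optimality theorem of Wald and Wolfowitz (1948). The error probabilities under a deviation come from sharp asymptotics for two auxiliary SPRTs, built from exponentially tilted densities. The expected sample sizes come from overshoot results (Siegmund 1985), applied under second-moment and rate conditions. In this article, we show that none of these inputs is needed.

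Several later or parallel works treat related problems. Boroumand and Guillén i Fàbregas (2022) obtained error exponents and expected stopping times for the mismatched SPRT. Pan, Li, and Tan (2023) found an asymptotic equilibrium of a zero-sum $M$-ary game on a finite alphabet, using almost sure convergence and uniform integrability. The closest in technique is Modak et al. (2025), who studied an adaptive adversary without costs on a finite alphabet. They bound errors by a supermartingale, and sample sizes by using the boundedness of the last step. We are not aware of a second proof of the theorem of CZZ.

Our tools are classical. Lemma 4.1 is a variant of the sample size bound of Wald (1945), proved by the usual variational argument for relative entropy. The upper bound on the errors goes back to Wald (1944). Capping the steps is the standard device behind the elementary renewal theorem (see Gut 2009), and martingale lower bounds for crossing probabilities appear in Kingman (1970).

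Our contribution is to arrange these tools so that very little has to be proved: (i) one inequality bounds from below the sample size of both the mismatched SPRT and every competitor of the matched SPRT; (ii) one capped walk replaces both the tilted tests and the overshoot analysis; and (iii) the bounds from the capped walk do not involve the opposite threshold, so no condition linking the two error levels arises.

### 1.1. Article Organization

Section 2 describes the game, and Section 3 collects the background we use. Section 4 states and proves the theorem. Section 5 gives two examples, and Section 6 concludes.

## 2. PROBLEM FORMULATION

Let $\mathcal P$ and $\mathcal Q$ be disjoint sets of densities with respect to a common measure. The adversary selects $\kappa=(p,q)\in\mathcal P\times\mathcal Q$ and pays $c_0(p)+c_1(q)$. The observations $X_1,X_2,\dots$ are i.i.d. with density $p$ under $\mathcal H_0$ and density $q$ under $\mathcal H_1$.

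The defender selects a test $\delta=(T,d)$. Here $T\ge1$ is a stopping time, and $d\in\{0,1\}$ is the index of the hypothesis accepted at time $T$. For levels $\alpha,\beta\in(0,1)$, the tests allowed against $\kappa$ are

$$
C_\kappa(\alpha,\beta)=\{\delta:\ \mathbf P_p(d=1)\le\alpha,\ \mathbf P_q(d=0)\le\beta,\ \mathbf E_p[T]<\infty,\ \mathbf E_q[T]<\infty\}.
$$

For a fixed weight $\gamma>0$, the utilities of the defender and the adversary are

$$
u_D(\delta,\kappa)=\gamma\frac{|\log\beta|}{\mathbf E_p[T]}+\frac{|\log\alpha|}{\mathbf E_q[T]},\qquad
u_A(\delta,\kappa)=-c_0(p)-c_1(q)-u_D(\delta,\kappa). \tag{2.1}
$$

## 3. PRELIMINARIES

### 3.1. Nash Equilibrium Strategy

A pair of strategies is a Nash equilibrium when neither player gains by deviating alone. Following CZZ, we call it an asymptotic equilibrium when this holds for the limiting utilities as $\alpha,\beta\to0$. The adversary's deviation is held fixed in this limit.

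### 3.2. The Sequential Probability Ratio Test

Fix $\kappa^*=(p^*,q^*)\in\mathcal P\times\mathcal Q$, and write

$$
Z_i=\log\frac{q^*(X_i)}{p^*(X_i)},\qquad Z=Z_1,\qquad S_n=Z_1+\dots+Z_n,\qquad S_0=0 .
$$

The SPRT $\delta_{\kappa^*}$ with thresholds $a<0<b$ stops at $T=\inf\{n\ge1:S_n\notin(a,b)\}$. It decides $d=1$ if $S_T\ge b$ and $d=0$ if $S_T\le a$.

### 3.3. Optional Stopping

Let $Y_i=f(X_i)$ be real valued, let $R_n=Y_1+\dots+Y_n$, and let $T$ be an almost surely finite stopping time. We use three textbook facts:

$$
\mathbf E[R_T]=\mathbf E[Y_1]\,\mathbf E[T]\quad\text{if } \mathbf E|Y_1|<\infty\text{ and }\mathbf E[T]<\infty; \tag{3.1}
$$

$$
\mathbf E[e^{R_T}]\le1\quad\text{if }\mathbf E[e^{Y_1}]=1; \tag{3.2}
$$

$$
\mathbf E[e^{R_T}]\ge1\quad\text{if }1\le\mathbf E[e^{Y_1}]<\infty\text{ and }R_n\le K\text{ for all }n\le T, \tag{3.3}
$$

where $K$ is a constant. The first is Wald's identity. For the other two, stop the (sub)martingale $e^{R_n}$ at $T\wedge n$ and let $n\to\infty$, using Fatou's lemma for (3.2) and bounded convergence for (3.3).

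If $p^*$ and $q^*$ are mutually absolutely continuous and $T$ is finite under both, then summing over the events $\{T=n\}$ gives the likelihood ratio identity

$$
\mathbf E_{q^*}[e^{-S_T};\,d=1]=\mathbf P_{p^*}(d=1). \tag{3.4}
$$

## 4. ASYMPTOTIC NASH EQUILIBRIUM STRATEGY

We impose three conditions on $\kappa^*$. First, for every $p\in\mathcal P$ and $q\in\mathcal Q$, the variable $Z$ is integrable under $p$ and $q$, and

$$
\mu_0=\mu_0(p):=-\mathbf E_p[Z]>0,\qquad \mu_1=\mu_1(q):=\mathbf E_q[Z]>0. \tag{4.1}
$$

Second, there are positive numbers $\lambda_1=\lambda_1(p)$ and $\lambda_2=\lambda_2(q)$ with

$$
\mathbf E_p[e^{\lambda_1Z}]=1,\qquad \mathbf E_q[e^{-\lambda_2Z}]=1. \tag{4.2}
$$

Third, with $Z$ held fixed and $V(\kappa):=\gamma\lambda_2(q)\mu_0(p)+\lambda_1(p)\mu_1(q)$,

$$
\kappa^*\text{ maximizes }-c_0(p)-c_1(q)-V(\kappa)\text{ over }\mathcal P\times\mathcal Q. \tag{4.3}
$$

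The hypotheses of CZZ imply these conditions. Their second-moment assumption gives integrability, and their (4.2) and (4.3) say that $\inf_p\mu_0(p)>0$ and $\inf_q\mu_1(q)>0$. Our (4.3) is their (4.1), which is stated in terms of the roots in our (4.2).

By (4.1) and (4.2), $Z$ is not constant under $p$. Strict Jensen's inequality therefore gives

$$
\mathbf E_p[e^{\eta Z}]>\big(\mathbf E_p[e^{\lambda_1Z}]\big)^{\eta/\lambda_1}=1\qquad\text{for all }\eta>\lambda_1. \tag{4.4}
$$

In particular $\lambda_1$ is unique, and so is $\lambda_2$. Since $Z$ is almost surely finite under $p^*$ and $q^*$, these two densities are mutually absolutely continuous. Hence $\lambda_1(p^*)=\lambda_2(q^*)=1$.

To evaluate (2.1) for $\delta_{\kappa^*}$ against $\kappa$, the levels must be tied to the thresholds. CZZ do this in two ways, and we cover both:

- **(E)** Exact calibration, as in their (4.9) and (4.10): $\ \alpha=\mathbf P_p(d=1)$ and $\beta=\mathbf P_q(d=0)$.
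- **(W)** Wald-type calibration, as in their (4.19): $\ \alpha=e^{-\lambda_1b}$ and $\beta=e^{-\lambda_2|a|}$.

Under (E), limits are taken along levels that are attained by some thresholds.

**Theorem 4.1.** *Assume (4.1)–(4.3). Against each $\kappa$, let $\delta_{\kappa^*}$ be calibrated by (E) or (W). Then $\delta_{\kappa^*}\in C_\kappa(\alpha,\beta)$. As $\alpha,\beta\to0$ at arbitrary relative rates, the limits below exist and satisfy*

$$
\lim_{\alpha,\beta\to0}u_D(\delta_{\kappa^*},\kappa^*)=\lim_{\alpha,\beta\to0}\Big[\sup_{\delta\in C_{\kappa^*}(\alpha,\beta)}u_D(\delta,\kappa^*)\Big], \tag{4.5}
$$

$$
\lim_{\alpha,\beta\to0}u_A(\delta_{\kappa^*},\kappa^*)\ge\lim_{\alpha,\beta\to0}u_A(\delta_{\kappa^*},\kappa)\qquad\text{for every }\kappa\in\mathcal P\times\mathcal Q. \tag{4.6}
$$

This contains Theorem 4.1 of CZZ, which also assumes finite second moments, $\alpha\log\beta\to0$, and $\beta\log\alpha\to0$.

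The proof uses two lemmas, both under (4.1) and (4.2) with $\kappa$ fixed. Each statement below has a mirror image. It is obtained by replacing $Z$ with $-Z$ and $d$ with $1-d$, and exchanging $(p,\alpha,\lambda_1,\mu_0,b)$ with $(q,\beta,\lambda_2,\mu_1,|a|)$.

**Lemma 4.1.** *Let $(T,d)$ be any test with $\mathbf E_q[T]<\infty$, and let $x$ be a number with $\mathbf E_q[e^{-\lambda_2S_T};\,d=1]\le e^{-x}$. Then*

$$
\lambda_2\mu_1\mathbf E_q[T]\ge x\,\mathbf P_q(d=1)-1 .
$$

*Proof.* Put $Y=\lambda_2S_T-xd$. The events $\{d=1\}$ and $\{d=0\}$ each contribute at most $1$ to $\mathbf E_q[e^{-Y}]$, the first by hypothesis and the second by (3.2). Since $Y\ge1-e^{-Y}$, we get $\mathbf E_q[Y]\ge-1$. By (3.1), this is the claim. ∎

**Lemma 4.2.** *Let $0<\nu<\mu_1$ and $\eta>\lambda_1$. There are constants $M,c>0$ such that, for all thresholds $a<0<b$, the SPRT satisfies*

$$
\mathbf E_q[T]\le\frac{b+M}{\nu}, \tag{4.7}
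$$

$$
c\,e^{-\eta b}\le\mathbf P_p(d=1)\le e^{-\lambda_1b}. \tag{4.8}
$$

*Proof.* By (4.4) and monotone convergence, we can choose $M>0$ with $\mathbf E_q[Z\wedge M]\ge\nu$ and $\mathbf E_p[e^{\eta(Z\wedge M)}]\ge1$. The capped walk $U_n=\sum_{i\le n}(Z_i\wedge M)$ satisfies $U_n\le S_n$, and hence

$$
U_n\le S_{n-1}+M\le b+M\qquad\text{for }1\le n\le T .
$$

By (3.1), $\nu\,\mathbf E_q[T\wedge n]\le\mathbf E_q[U_{T\wedge n}]\le b+M$. Letting $n\to\infty$ proves (4.7). Its mirror image shows that $T$ is also finite under $p$.

By (3.2), $e^{\lambda_1b}\,\mathbf P_p(d=1)\le\mathbf E_p[e^{\lambda_1S_T}]\le1$, which is the upper bound in (4.8).

On $\{d=0\}$ we have $U_T\le S_T\le Z_1\wedge0$, because $S_T\le a<0$ and either $T=1$ or $Z_1>a$. So (3.3) gives

$$
1\le\mathbf E_p[e^{\eta U_T}]\le\mathbf E_p[e^{\eta(Z\wedge0)}]+e^{\eta(b+M)}\,\mathbf P_p(d=1).
$$

The first term on the right is less than $1$, since $\mathbf E_p[Z]<0$. This proves the lower bound in (4.8), with $c=e^{-\eta M}\big(1-\mathbf E_p[e^{\eta(Z\wedge0)}]\big)$. ∎

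*Proof of Theorem 4.1.* We first consider the adversary. Fix $\kappa$. Lemma 4.2 and its mirror image show that $\delta_{\kappa^*}\in C_\kappa(\alpha,\beta)$ under either calibration.

As $\alpha\to0$, we have $b\to\infty$ and $|\log\alpha|\sim\lambda_1b$. Under (W) this is immediate. Under (E) it follows from (4.8), since $\eta>\lambda_1$ is arbitrary.

Because $S_T\ge b$ on $\{d=1\}$, Lemma 4.1 applies with $x=\lambda_2b$. Together with (4.7), it gives

$$
\frac{(1-\beta)b-1/\lambda_2}{\mu_1}\le\mathbf E_q[T]\le\frac{b+M}{\nu}.
$$

Since $\nu<\mu_1$ is arbitrary, $\mathbf E_q[T]\sim b/\mu_1$. Therefore $|\log\alpha|/\mathbf E_q[T]\to\lambda_1\mu_1$, and symmetrically $|\log\beta|/\mathbf E_p[T]\to\lambda_2\mu_0$. Thus

$$
u_D(\delta_{\kappa^*},\kappa)\to V(\kappa), \tag{4.9}
$$

and (4.6) follows from (4.3).

We next consider the defender. Let $(T,d)$ be any test in $C_{\kappa^*}(\alpha,\beta)$. By (3.4), Lemma 4.1 applies with $q=q^*$, $\lambda_2=1$, and $x=|\log\alpha|$. It gives

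$$
\mu_1(q^*)\,\mathbf E_{q^*}[T]\ge(1-\beta)|\log\alpha|-1 .
$$

Hence $|\log\alpha|/\mathbf E_{q^*}[T]\le\mu_1(q^*)+o(1)$, uniformly over the class. Symmetrically, $|\log\beta|/\mathbf E_{p^*}[T]\le\mu_0(p^*)+o(1)$. The supremum in (4.5) is therefore at most $V(\kappa^*)+o(1)$. It is also at least $u_D(\delta_{\kappa^*},\kappa^*)$, which tends to $V(\kappa^*)$ by (4.9). This proves (4.5). ∎

Setting $\kappa=\kappa^*$ in (4.9) recovers Corollary 4.1 of CZZ, where $KL$ denotes the Kullback–Leibler divergence.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, the limiting utilities of the defender and the adversary at the equilibrium are*

$$
V(\kappa^*)=\gamma KL(p^*\|q^*)+KL(q^*\|p^*)\qquad\text{and}\qquad-c_0(p^*)-c_1(q^*)-V(\kappa^*).
$$

**Remark 4.1.** CZZ fix the levels and retune the thresholds for each deviation. Case (E) can also be read in the other direction. The defender fixes the thresholds once, and each $\kappa$ is scored by the error probabilities that it actually produces. By (4.8) and its mirror image, these errors vanish for every $\kappa$ as $|a|,b\to\infty$. So (4.6) also holds when the test stays unchanged under the deviation.

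**Remark 4.2.** The existence of the roots in (4.2) is part of the hypothesis, as it is in CZZ. It is automatic when $\varphi(\eta)=\mathbf E_p[e^{\eta Z}]$ is finite everywhere and $\mathbf P_p(Z>0)>0$, which covers the setting of their Lemma 4.1. Indeed, $\varphi$ is then continuous, with $\varphi(0)=1$, $\varphi'(0)=-\mu_0<0$, and $\varphi(\infty)=\infty$. The same argument applies to $\lambda_2$.

**Remark 4.3.** After their theorem, CZZ note that the exactly calibrated SPRT is also a best response before the limit is taken. That observation is the Wald–Wolfowitz theorem. It is not part of the asymptotic statement, and we neither use it nor reprove it.

## 5. EXAMPLES

### 5.1. Mean Attack to Gaussian Distributions

This example, with parameters from Section 5.2 of CZZ, shows that the calibration cannot be omitted from Theorem 4.1. Let $p=\mathcal N(\theta_0,1)$ with $\theta_0\in[-1,1]$, and $q=\mathcal N(\theta_1,1)$ with $\theta_1\in[2,4]$. Take $c_0=10\theta_0^2$, $c_1=2(\theta_1-3)^2$, $\gamma=1$, and $(\theta_0^*,\theta_1^*)=(\tfrac3{16},\tfrac{33}{16})$. Then $Z=\tfrac{15}8(X_1-\tfrac98)$, and

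$$
\lambda_1=\tfrac{16}{15}\big(\tfrac98-\theta_0\big),\qquad \lambda_2=\tfrac{16}{15}\big(\theta_1-\tfrac98\big),\qquad V=4\big(\tfrac98-\theta_0\big)\big(\theta_1-\tfrac98\big).
$$

The function $c_0+c_1+V$ is strictly convex, and its gradient vanishes at $(\theta_0^*,\theta_1^*)$. So (4.1)–(4.3) hold.

Now freeze both the levels and the thresholds $a=\log\beta$, $b=|\log\alpha|$, and let the adversary move to $\theta_0=\tfrac3{32}$. Then $\lambda_1=\tfrac{11}{10}$, so the test still meets its error constraints. The sample size asymptotics above now give $u_D\to\mu_0+\mu_1=\tfrac{15}8(\theta_1-\theta_0)$. The move saves $\tfrac{135}{512}$ in cost and raises the limit of $u_D$ by only $\tfrac{90}{512}$, so it is profitable. The equilibrium therefore depends on tying the levels to the thresholds at each $\kappa$, as CZZ do in their proof.

### 5.2. A Log-Likelihood Ratio with Infinite Variance

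Let $p^*(x)=2(1+x)^{-3}$ and $q^*(x)=e^{-x}$ for $x>0$. Then $Z=3\log(1+X_1)-X_1-\log2$ is integrable under both densities but has infinite variance under $p^*$. The theorem of CZZ applies to no game with this $\kappa^*$. Conditions (4.1)–(4.3) can still hold, for instance when $\mathcal P=\{p^*\}$ and $\mathcal Q=\{q^*\}$, so the moment assumption here is strictly weaker.

## 6. CONCLUSION

The asymptotic equilibrium of CZZ follows from one lower bound valid for all tests and from optional stopping for the SPRT walk and its capped version. Under (4.1)–(4.3) and the original calibration, first moments suffice and the error levels need no relative rate. As in CZZ, the adversary is memoryless, the adversary's inequality holds for each fixed deviation, and the existence of a pair satisfying (4.3) is assumed.
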